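\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ltr}{L_{\mathrm{train}}}
\newcommand{\Lte}{L_{\mathrm{test}}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{Wider Is Worse Above the Critical Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At small learning rates the test loss of a wide network approaches a finite limit as the width $n$ grows. Above the critical rate $2/\lambda$, where $\lambda$ is the top eigenvalue of the neural tangent kernel, networks can still train after a spike in the loss. This catapult phase has been conjectured to give the best performance. We prove that at large width the opposite holds: the test loss grows linearly in $n$, although the training loss goes to zero. Our results concern convolutional and dense networks with one hidden layer, trained on a fixed dataset in general position. For $\tanh$ networks we prove both convergence and the growth of the test loss on an interval of learning rates beginning at $2/\lambda$. For ReLU6 networks we prove the growth at all but finitely many supercritical learning rates, whenever the training loss decays geometrically from a single spike. Both proofs identify rare channels that keep a permanent record of the spike.
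\end{abstract}

\section{Introduction}

Large width is one of the few limits in which the training of a neural network can be solved. In the parameterization of \cite{NTK}, with mean squared error loss and a small learning rate $\eta$, the outputs of an infinitely wide network on its training set obey
\begin{equation}\label{eq:linear}
f_{t+1}-y=(I-\eta\Theta)(f_t-y),
\end{equation}
where $\Theta$ is the neural tangent kernel (NTK) \cite{NTK,Lee19}. A finite width $n$ can be treated as a perturbation \cite{DG,HY}. Andreassen and Dyer \cite{AD} carried this expansion over to convolutional networks. They argued, and observed, that the test loss differs from that of the linearized model by $O(n^{-1})$. This accounts for the fact that very large networks generalize about as well as moderately large ones. It leaves open why the best finite networks outperform their kernels.

One proposed answer is the learning rate. Equation~\eqref{eq:linear} is unstable when $\eta>2/\lambda$, where $\lambda$ is the top eigenvalue of $\Theta$. Lewkowycz et al.\ \cite{Lew} found that wide networks still train in a range above this threshold. The loss rises to order $n$, the kernel shrinks, and the loss falls to zero. They called this range the \emph{catapult phase} and conjectured that it contains the optimal learning rate.

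We determine how the test loss scales with width in this phase. During the spike the network function has size $\sqrt n$. Training returns it to the labels at the training inputs. We show that a remnant of size $\sqrt n$ is left elsewhere, and the test loss is therefore of order $n$.

The difficulty is to rule out cancellation. Successive steps of the spike point in opposite directions and nearly undo each other. The remnant has no definite sign, and in the scalar linear model of \cite{Lew} it vanishes exactly. We detect it in small populations of channels whose history can be followed precisely.

\paragraph{Primary contributions}
\begin{itemize}
\item For $\tanh$ networks and any dataset in general position, we prove that the test loss jumps from order $1$ to order $n$ as $\eta$ crosses $2/\lambda$. Training reaches zero loss on both sides (Theorem~\ref{thm:tanh}).
\item For ReLU6 networks we prove that a catapult ends with test loss of order $n$ at every supercritical learning rate outside a finite set (Theorem~\ref{thm:relu}).
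\item For these networks, it follows that the conjecture of \cite{Lew} fails at large width, and that the $O(n^{-1})$ law of \cite{AD} cannot be continued past $2/\lambda$ by changing the limiting model. The test loss has no finite limit to expand around.
\end{itemize}

\section{Related work}

The kernel limit was established in \cite{NTK,Lee19}. Corrections to it and to the test loss are studied in \cite{DG,HY,AD,Geiger}. The experiments of \cite{Lee20} show that large learning rates break the correspondence between finite and infinite networks, and that performance need not be monotone in width.

The catapult was derived for linear networks with one hidden layer in \cite{Lew}. Later analyses treat quadratic and homogeneous models \cite{Zhu22,MCL} and stochastic gradient descent \cite{GH}. These analyses concern the training loss and the curvature. The evidence that catapults improve generalization is experimental \cite{Lew,Zhu22,Zhu23}. We know of no earlier theorem giving the width dependence of the test loss of a non-linear network in this phase. A large network function at \emph{initialization} is known to harm generalization \cite{ZXLM}. Here the initial function has order one, and training creates the large function.

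We borrow several ideas. After rescaling, the spike follows the mean-field dynamics of \cite{MMN,CB}, in the discrete-time form of \cite{Gol}. Convergence near the threshold, which we need as an ingredient, is an instance of self-stabilization \cite{DNL,Mac}. We include a proof with constants independent of width. Lemma~\ref{lem:path} is close to the boundedness theorem for successive projections of \cite{ADW}. The last step of Appendix~\ref{app:relu} uses the oscillation of alternating lacunary series, which goes back to Hardy \cite{Hardy}.

\section{Theory}

An image $x$ has patches $x^{(1)},\dots,x^{(P)}\in\R^d$. They are the windows of a convolution without padding, with any stride, the first being in the top left corner. We consider one convolutional layer with $n$ channels, followed by global average pooling:
\begin{equation}
f(x)=\frac1{\sqrt n}\sum_{i=1}^n\psi(w_i;x),\qquad
\psi(w;x)=\frac vP\sum_{r=1}^P\sigma(u\cdot x^{(r)}),\qquad w=(u,v)\in\R^d\times\R .
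\end{equation}
This is the one-hidden-layer network $f_{\rm GAP}$ of \cite{AD}, with the filter normalization absorbed in the input. The case $P=1$ is a dense network. The activation is $\tanh$ or $\mathrm{ReLU6}(h)=\min(\max(h,0),6)$, for which we set $\sigma'=1_{(0,6)}$.

The weights start as independent standard Gaussians. Both layers are trained by gradient descent, with learning rate $\eta$, on $\Ltr=\frac12\sum_{a=1}^N(f(x_a)-y_a)^2$. The test loss is $\Lte=\frac12\E_{x,y}(f(x)-y)^2$. The data and $\eta$ are fixed as $n\to\infty$, and \emph{with high probability} means with probability tending to one. With $\psi_a=\psi(\cdot\,;x_a)$, the infinite width NTK is $\Theta_{ab}=\E[\nabla\psi_a\cdot\nabla\psi_b]$. We list the $J=NP$ training patches as $\xi_1,\dots,\xi_J$, with $\xi_j$ taken from example $a(j)$.

\begin{assumption}\label{ass}
The training patches are nonzero and no two are parallel. The top eigenvalue $\lambda$ of $\Theta$ is simple, with unit eigenvector $e$. The test inputs have full support, and $\E_{x,y}(|x|^2+y^2)<\infty$.
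\end{assumption}

This assumption is in force throughout. The training labels are arbitrary. In particular, all training and test labels may be zero.

\begin{thm}\label{thm:tanh}
Let $\sigma=\tanh$. There is $\eps_0>0$, depending only on the training inputs, such that for $0<\eta\lambda<2+\eps_0$ and $\eta\lambda\ne2$, gradient descent converges to zero training loss with high probability. Moreover:
\begin{enumerate}
\item[(a)] If $\eta\lambda<2$, then $\sup_t\Lte(t)$ is bounded in probability as $n\to\infty$.
\item[(b)] If $2<\eta\lambda<2+\eps_0$, let $t_*$ be a time at which $\Ltr$ is largest. There is a constant $C$ independent of $n$ such that, with high probability,
\begin{equation}\label{eq:main}
n/C\le \Lte(t)\le Cn\qquad\text{for all }t_*\le t\le\infty .
\end{equation}
\end{enumerate}
\end{thm}

Part (a) is the usual kernel regime \cite{Lee19} and is included for comparison. Far above the threshold training may diverge, so there we restrict attention to runs that catapult.

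\begin{definition}
A run is a \emph{$B$-catapult} with center $t_*$ if $\Ltr(t)\le Bn\exp(-|t-t_*|/B)$ for all $t\ge0$.
\end{definition}

\begin{thm}\label{thm:relu}
Let $\sigma=\mathrm{ReLU6}$, and suppose that $\Xi_A:=\sum_{j\in A}e_{a(j)}\xi_j\neq0$ for every nonempty set $A$ of patches. For all but finitely many $\eta>2/\lambda$, and for every $B$, there is a constant $C$ with the following property. With high probability, if the run is a $B$-catapult with center $t_*$, then \eqref{eq:main} holds.
\end{thm}

For images with nonnegative pixels, the ReLU6 kernel has positive entries. The Perron--Frobenius theorem then gives both the simplicity of $\lambda$ and the condition $\Xi_A\ne0$. The next statement gives a case in which Theorem~\ref{thm:relu} holds unconditionally.

\begin{prop}\label{prop:one}
Let $\sigma=\mathrm{ReLU6}$, $N=P=1$ and $\eta\lambda=2+\eps$ with $0<\eps\le1/2$. If $|x_1|$ is small enough in terms of $\eps$, then for some $B$ the run is a $B$-catapult with high probability. In this case Theorem~\ref{thm:relu} has no exceptional learning rates.
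\end{prop}

The rest of this section reduces the theorems to two statements about a single channel. These, and Proposition~\ref{prop:one}, are proved in the appendices. Constants denoted by $C$ may change from line to line.

\subsection{Evolution}

Let $\rho_{t,a}=(f_t(x_a)-y_a)/\sqrt n$ and $c_{t,j}=\eta\rho_{t,a(j)}/P$. Every channel obeys $w_{t+1}=w_t-\eta\sum_a\rho_{t,a}\nabla\psi_a(w_t)$, that is,
\begin{equation}\label{eq:channel}
u_{t+1}=u_t-v_t\sum_jc_{t,j}\,\sigma'(u_t\cdot\xi_j)\,\xi_j,\qquad
v_{t+1}=v_t-\sum_jc_{t,j}\,\sigma(u_t\cdot\xi_j).
\end{equation}
We write $\bar w=(\bar u,\bar v)$ for the initial value and $\av{\cdot}$ for the average over channels. Since $\sigma$ is bounded,
\begin{equation}\label{eq:apriori}
|v_t-\bar v|\le C\sum_{s<t}|c_s|,\qquad |w_{t+1}-w_t|\le C|c_t|(1+|v_t|).
\end{equation}
Integrating along one step gives
\begin{equation}\label{eq:rho}
\rho_{t+1}=(I-\eta\tilde\Theta_t)\rho_t,\qquad
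\tilde\Theta_{t,ab}=\int_0^1\big\langle\nabla\psi_a\big(w_t+\theta(w_{t+1}-w_t)\big)\cdot\nabla\psi_b(w_t)\big\rangle\,d\theta .
\end{equation}
As long as $S_t=\sum_{s\le t}|\rho_s|\le1$, we have
\begin{equation}\label{eq:kernel}
E_t:=\eta\|\tilde\Theta_t-\Theta\|\le CS_t+o(1).
\end{equation}
Indeed, each channel has moved by at most $CS_t(1+|\bar v|)$. Its gradient has then changed by at most $CS_t(1+|\bar v|)^2$, unless it started within that distance of a kink of $\sigma$. The Gaussian measure of the exceptional set, weighted by $1+\bar v^2$, is $O(S_t)$. The law of large numbers gives \eqref{eq:kernel}, uniformly in $S_t$ because these sets are nested.

For $\tanh$ the kernel is positive definite. To see this, suppose that $\sum_j\gamma_j\tanh(u\cdot\xi_j)\equiv0$. Put $u=R\omega+h\xi_1$, where $\omega$ is orthogonal to $\xi_1$ and to no other patch, and let $R\to\infty$. Varying $h$ gives $\gamma_1=0$, and likewise for the other coefficients. So if $\eta\lambda<2$, then \eqref{eq:rho} and \eqref{eq:kernel} show that $\rho_t$ decays geometrically, and $|f_t(x)-f_0(x)|\le C(1+|x|)\sqrt n|\rho_0|$. This proves Theorem~\ref{thm:tanh}(a).

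From now on $\mu:=1-\eta\lambda<-1$. Write $\rho_t=\alpha_te+\rho_t^\perp$ with $\rho_t^\perp\perp e$, and let $\kappa_t=|\rho_t^\perp|/|\alpha_t|$. The norm $\mu_2$ of $I-\eta\Theta$ on $e^\perp$ is less than $|\mu|$. When $\kappa_t\le1$ and $E_t$ is small,
\begin{equation}\label{eq:cone}
|\alpha_{t+1}-\mu\alpha_t|\le2E_t|\alpha_t|,\qquad
\kappa_{t+1}\le\frac{\mu_2\kappa_t+2E_t}{|\mu|-2E_t}.
\end{equation}

For fixed $t$, the difference $\sqrt n\,(\rho_t-(I-\eta\Theta)^t\rho_0)$ tends to zero in probability. Also $\sqrt n\rho_0$ has a Gaussian limit. Its component along $e$ has variance $\E(\sum_ae_a\psi_a)^2$, which is positive because $\lambda>0$. Hence, if $t_0=t_0(n)$ grows slowly enough, $S_{t_0}$ and $\kappa_{t_0}$ tend to zero in probability. We can therefore fix events of high probability, whose elements we call \emph{typical} initializations, along which
\begin{itemize}
\item the empirical law of $\bar w$ tends to the standard Gaussian, and $\av{\exp(K|\bar w|)}$ converges to its expectation for every $K$;
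\item $S_{t_0}\to0$, $\alpha_{t_0}\neq0$ and $\kappa_{t_0}\to0$.
\end{itemize}
All arguments below are deterministic and concern typical initializations.

\begin{lemma}\label{lem:escape}
There are $\delta>0$ and times $\tau=\tau_n$ with $|\rho_\tau|\ge\delta$, such that every pointwise limit of the sequences $t\mapsto\rho_{\tau+t}$ has the form $z_0\mu^t(e+O(|\mu|^t))$ as $t\to-\infty$, with $z_0\ne0$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first $t\ge t_0$ with $|\alpha_t|\ge\delta$. For small $\delta$, induction with \eqref{eq:kernel} and \eqref{eq:cone} shows that, for $t_0\le t<\tau$,
\[
\kappa_t\le1,\qquad |\alpha_{t+1}|\ge\tfrac12(1+|\mu|)|\alpha_t|,\qquad S_t\le C|\alpha_t|+o(1).
\]
So $\tau$ is finite. Using \eqref{eq:cone} again, both $\kappa_t$ and $|\alpha_{t+1}/\alpha_t-\mu|$ are at most $C|\alpha_t|+o(1)$. Since $\alpha_{t_0}\to0$, we have $\tau-t_0\to\infty$. In the limit the errors are geometrically summable, which gives the stated form.
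\end{proof}

Near the threshold we can follow the whole spike. The next lemma is proved in Appendix~\ref{app:spike}.

\begin{lemma}\label{lem:spike}
Let $\sigma=\tanh$ and $\eta\lambda=2+\eps$, with $\eps>0$ small and $n$ large in terms of $\eps$. Then $|\alpha_{t_*-1}|\ge\eps/C$, and for all $t\ge t_0$,
\[
|\rho_t|\le C\eps\exp(-\eps|t-t_*|/8),\qquad
\rho_t=\alpha_te+O(\eps^2),\qquad
\eta\sum_{s<t}\rho_s=-\frac{\alpha_t}{\lambda}\,e+O(\eps^2).
\]
The constants depend only on the training inputs.
\end{lemma}

\subsection{Performance scaling}

Seen from the spike, initialization lies in the infinite past. This suggests the following objects.

\begin{definition}
A \emph{control} is a summable sequence $(c_t)_{t\in\mathbb Z}$ in $\R^J$. An \emph{orbit} is a random solution of \eqref{eq:channel} whose limit $\bar w$ as $t\to-\infty$ is standard Gaussian. Its \emph{remnant} is the function
\[
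\Phi(\xi)=\E[v_\infty\sigma(u_\infty\cdot\xi)],\qquad \xi\in\R^d .
\]
For ReLU6 we allow either value of $\sigma'$ at a kink. That is, $\sigma'(u_t\cdot\xi_j)$ is replaced by $1_{j\in A_t}$, where
\[
\{j:0<u_t\cdot\xi_j<6\}\subset A_t\subset\{j:0\le u_t\cdot\xi_j\le6\},
\]
and the active set $A_t$ stays empty once it is empty.
\end{definition}

For $\tanh$, Gronwall's inequality shows that the orbit is a uniquely determined continuous function of $\bar w$.

\begin{lemma}\label{lem:limit}
Take runs with $n\to\infty$, times $\tau_n$, and stopping times $T_n\le\infty$. Suppose that the controls $t\mapsto c_{\tau_n+t}1_{\{0\le\tau_n+t<T_n\}}$ converge in $\ell^1$ to a control none of whose orbits has $\Phi\equiv0$. Then $\Lte(T_n)/n$ does not tend to zero.
\end{lemma}

\begin{proof}
By \eqref{eq:apriori}, the empirical laws of the shifted channel trajectories, with their endpoints and active sets, are tight in the product topology. The same bound shows that the endpoints are approached uniformly in $n$. The conditions defining an orbit are closed, so a subsequence converges to the law of an orbit. By uniform integrability,
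\[
f_{T_n}(x)/\sqrt n\to F(x):=P^{-1}\sum_r\Phi(x^{(r)})\qquad\text{for every }x .
\]
The function $F$ is continuous. By Fatou's lemma and full support, it is enough to show that $F\not\equiv0$.

Note that $\Phi(0)=0$. Among the patches $\xi$ with $\Phi(\xi)\ne0$, consider those with the fewest nonzero pixels. Choose one for which the sum of the row and column indices of these pixels is least. Let $x$ equal $\xi$ in the first window and zero elsewhere. Every other window sees either fewer nonzero pixels, or all of them moved up or to the left. So $\Phi$ vanishes on every other window, and $F(x)=\Phi(\xi)/P\ne0$.
\end{proof}

The next two propositions are the core of the paper. Write $b_t=c_{t,1}$ and $b=\max_t|b_t|$, and call $t$ a \emph{peak time} if $|b_t|=b$.

\begin{prop}\label{prop:tanh}
Let $\sigma=\tanh$. There is $\gamma_0>0$, depending only on the patches, with the following property. Let $c$ be a control with $\sup_t\|c_t\|_1\le\gamma_0$ and $b>0$. Suppose that for any two peak times $t,t'$,
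\begin{equation}\label{eq:tie}
\Big\|\sgn(b_t)\sum_{s<t}c_s-\sgn(b_{t'})\sum_{s<t'}c_s\Big\|_1<b .
\end{equation}
Then $\Phi\not\equiv0$.
\end{prop}

\begin{prop}\label{prop:relu}
Let $\sigma=\mathrm{ReLU6}$, and suppose that $\Xi_A\ne0$ for all nonempty $A$. For all but finitely many $\mu<-1$ the following holds. If a control satisfies $c_{t,j}=z_0\mu^t(e_{a(j)}+O(|\mu|^t))$ as $t\to-\infty$, with $z_0\ne0$, then each of its orbits has $\Phi\not\equiv0$. There are no exceptional $\mu$ when $J=1$.
\end{prop}

In Proposition~\ref{prop:tanh} the record of the spike is kept by channels with very large $|\bar v|$, which the largest step throws far into saturation. In Proposition~\ref{prop:relu} it is kept by channels that the earliest steps switch off. Neither statement assumes that the control comes from gradient descent.

\begin{proof}[Proof of Theorem~\ref{thm:tanh}(b)]
Lemma~\ref{lem:spike} and \eqref{eq:apriori} give convergence to zero loss. They also give the upper bound, since $|f_t(x)|\le\sqrt n\av{|v_t|}$.

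Suppose that the lower bound fails for every $C$. Then there are typical runs with $n\to\infty$ and times $T_n\ge t_*$ such that $\Lte(T_n)/n\to0$. Take $\tau_n=t_*$. By Lemma~\ref{lem:spike} and $S_{t_0}\to0$, a subsequence of the stopped controls converges in $\ell^1$. Number the patches so that $e_{a(1)}\ne0$, and put $\tilde e_j=e_{a(j)}/e_{a(1)}$. The limit satisfies $\sup_t\|c_t\|_1\le C\eps$ and $b\ge\eps/C$. At every peak time,
\[
\sgn(b_t)\sum_{s<t}c_s=-\frac b{\eta\lambda}\,\tilde e+O(\eps^2).
\]
For small $\eps_0$, Proposition~\ref{prop:tanh} applies, and Lemma~\ref{lem:limit} gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
For a $B$-catapult $\sum_t|\rho_t|$ is bounded, which gives the upper bound. The time $\tau$ of Lemma~\ref{lem:escape} has $\Ltr(\tau)\ge n\delta^2/2$, so $|\tau-t_*|$ is bounded. The controls, shifted by $\tau$ and stopped at any $T_n\ge t_*$, therefore have a subsequence converging in $\ell^1$. By Lemma~\ref{lem:escape}, the limit satisfies the hypothesis of Proposition~\ref{prop:relu}. The lower bound follows from Lemma~\ref{lem:limit} as before.
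\end{proof}

\section{Discussion}

For the networks studied here, the insensitivity of the test loss to width is a property of the learning rate as well as of the architecture. Below $2/\lambda$, extra channels are harmless. After a catapult the test loss is proportional to their number. The effect is present with zero labels, so it does not come from fitting label noise. Stopping at any time after the peak does not remove it.

The results have several limits. They concern one hidden layer, and the deep case is open. They do not cover uncapped ReLU. Far from the threshold, Theorem~\ref{thm:relu} assumes that the run catapults, which we verify only in the setting of Proposition~\ref{prop:one}. Finally, the lower bound comes from compactness, and we have no explicit value for its constant. We expect the constant to be very small near the threshold, and to decrease as training points fill the input space.

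The theorems are therefore consistent with the gains from large learning rates seen at practical widths \cite{Lew,Zhu23}. They show that in these models, on a fixed dataset, such gains must reverse as the width grows. Locating the crossover width as a function of the dataset is the natural next problem.

\appendix

\section{The spike near the threshold}\label{app:spike}

We prove Lemma~\ref{lem:spike}. Since $n$ is large in terms of $\eps$, every $o(1)$ term is $O(\eps^3)$. Derivatives written without an argument are evaluated at $\bar w$. Put
\[
\Psi=\sum_ae_a\psi_a,\qquad \Gamma=2\nabla^2\Psi\,\nabla\Psi,\qquad
\beta=\tfrac14\eta^3\,\E|\Gamma|^2,\qquad p_t=\eps-\beta\sum_{t_0\le s<t}\alpha_s^2 .
\]
We have $\Psi=v\Psi_0(u)$ with $\Psi_0$ nonconstant. The $v$ component of $\Gamma$ is $2v|\nabla\Psi_0|^2$, so $\beta$ is bounded below as $\eps\to0$. We show by induction on $T$ that
\begin{equation}\label{eq:boot}
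S_T\le40/\sqrt\beta,\qquad\kappa_t\le1,\qquad\beta\alpha_t^2+p_t^2\le2\eps^2\qquad(t_0\le t\le T).
\end{equation}
This holds for $T=t_0$. Assume it for $T$, so that $|\rho_t|=O(\eps)$ for $t\le T$.

\paragraph{Displacement.}
Let $\Delta_t=w_t-\bar w$, $Q_t=\eta\sum_{s<t}\rho_s$ and $Q_t^*=\max_{s\le t}|Q_s|$. By \eqref{eq:apriori}, the derivatives of $\psi_a$ up to third order are $O(1+|\bar v|)$ on the convex hull of the trajectory. We have
\[
\Delta_t=-\sum_aQ_{t,a}\nabla\psi_a-\eta\sum_{s<t}\sum_a\rho_{s,a}\big(\nabla\psi_a(w_s)-\nabla\psi_a\big),
\]
so Gronwall's inequality gives $|\Delta_t|\le C\exp(C|\bar v|)Q_t^*$. Hence $\|\tilde\Theta_t-\Theta\|\le C(Q_t^*+\eps)$. Summing \eqref{eq:rho},
\[
\Theta Q_t=\rho_0-\rho_t-\eta\sum_{s<t}(\tilde\Theta_s-\Theta)\rho_s .
\]
As $\Theta$ is invertible, a second use of Gronwall's inequality gives $Q_T^*=O(\eps)$, and so $Q_{T+1}^*=O(\eps)$. Thus $E_t=O(\eps)$ for $t\le T$. Since $\mu_2$ stays below $1$ uniformly for small $\eps$, \eqref{eq:cone} gives $\kappa_t=O(\eps)$ for $t_0\le t\le T+1$.

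\paragraph{Change in the kernel.}
Taylor expansion at $\bar w$ gives
\begin{equation}\label{eq:taylor}
\tilde\Theta_{t,ab}=\Theta_{ab}+\big\langle\tfrac12\nabla^2\psi_a\nabla\psi_b\cdot(\Delta_t+\Delta_{t+1})+\nabla^2\psi_b\nabla\psi_a\cdot\Delta_t\big\rangle+O(\eps^2).
\end{equation}
Let $g=\nabla^2\psi_a\nabla\psi_b$. The function $g\cdot\nabla\psi_{a'}$ is odd in $\bar v$, so its average is $o(1)$. Therefore
\begin{equation}\label{eq:incr}
\av{g\cdot(\Delta_{t+1}-\Delta_t)}=-\eta\sum_{a'}\rho_{t,a'}\big(\av{g\cdot\nabla^2\psi_{a'}\Delta_t}+O(\eps^2)\big)=O(\eps^2).
\end{equation}
In particular $\tilde\Theta_t-\tilde\Theta_{t-1}=O(\eps^2)$.

Let $X_t=\av{\Gamma\cdot\Delta_t}$ and $Y_t=\av{\Gamma\cdot\nabla^2\Psi\,\Delta_t}$. Both are $O(\eps)$. For $t_0\le t\le T$, equations \eqref{eq:taylor} and \eqref{eq:incr} and the bound on $\kappa_t$ give
\begin{align*}
\alpha_{t+1}&=-(1+\eps+\eta X_t+O(\eps^2))\,\alpha_t,\\
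X_{t+1}-X_t&=-\eta\alpha_tY_t+O(\eps^2|\alpha_t|),\\
Y_{t+1}-Y_t&=-\tfrac12\eta\alpha_t\,\E|\Gamma|^2+O(\eps|\alpha_t|).
\end{align*}
The first and third lines imply
\[
2\alpha_tY_t=(\alpha_tY_t-\alpha_{t+1}Y_{t+1})+\tfrac12\eta\alpha_t^2\,\E|\Gamma|^2+O(\eps^2|\alpha_t|).
\]
Insert this in the second line and sum. The result is $\eps+\eta X_t=p_t+O(\eps^2)$, so
\begin{equation}\label{eq:normal}
\alpha_{t+1}=-(1+p_t+O(\eps^2))\,\alpha_t,\qquad p_{t+1}=p_t-\beta\alpha_t^2 .
\end{equation}

\paragraph{Closing the induction.}
By \eqref{eq:normal}, one step changes $\beta\alpha_t^2+p_t^2$ by $O(\eps^2\alpha_t^2)$. Since $\sum_t\alpha_t^2=O(\eps)$, we get
\[
\beta\alpha_t^2+p_t^2=\eps^2+O(\eps^3)\qquad(t_0\le t\le T+1).
\]
The decreasing sequence $p_t$ divides time into three stages.
\begin{itemize}
\item While $p_t>\eps/2$, $|\alpha_t|$ grows by a factor of at least $1+\eps/4$ per step.
\item While $|p_t|\le\eps/2$, we have $\beta\alpha_t^2\ge\eps^2/2$. This stage has at most $1+2/\eps$ steps.
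\item Once $p_t<-\eps/2$, $|\alpha_t|$ is multiplied by at most $1-\eps/4$ per step.
\end{itemize}
As $|\alpha_t|\le\eps\sqrt{2/\beta}$, the three stages together contribute at most $12\sqrt{2/\beta}$ to $\sum_t|\alpha_t|$. This proves \eqref{eq:boot} for $T+1$, and hence for all times.

The first stage must end, since $\alpha_{t_0}\neq0$ and $\alpha_t$ is bounded. The second is nonempty, since $p_t$ moves by at most $2\eps^2$ per step. So $t_*$ lies within $O(1/\eps)$ of the second stage. This gives all the claims except the last. For that one, sum the identity $\eta\rho_s=\tilde\Theta_s^{-1}(\rho_s-\rho_{s+1})$ by parts:
\[
Q_t=\tilde\Theta_0^{-1}\rho_0-\tilde\Theta_{t-1}^{-1}\rho_t+\sum_{s=1}^{t-1}(\tilde\Theta_s^{-1}-\tilde\Theta_{s-1}^{-1})\rho_s=-\frac{\alpha_t}\lambda e+O(\eps^2).
\]
This completes the proof. \qed

\section{Networks with tanh activation}\label{app:tanh}

We prove Proposition~\ref{prop:tanh}. Constants may depend on the control, except for $C_0$ and $\gamma_0$.

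\subsection{A bound on the displacement}

\begin{lemma}\label{lem:path}
There is $C_0$, depending only on the patches, such that if $\sup_t\|c_t\|_1\le\gamma$, then
\[
|u_t-\bar u|\le C_0\gamma|\bar v|+C(c,\gamma)\qquad\text{for all }t .
\]
\end{lemma}

\begin{proof}
Consider a finite path $(z_t)$ in $\R^d$ with steps of length at most $K$. Suppose that step $t$ lies in the span of $\{\xi_j:j\in A_t\}$, where $|z_t\cdot\xi_j|\le K$ for $j\in A_t$. We claim that the path has diameter $O(K)$, with a constant depending only on the patches.

We use induction on the size of $A=\bigcup_tA_t$. The empty case is trivial. Fix $j\in A$ and a time $t$, and take the longest stretch of the path containing $z_t$ in which no step uses $j$. By induction it has diameter $O(K)$. It is adjacent to a step that uses $j$, so $|z_t\cdot\xi_j|=O(K)$. This holds for all $t$ and all $j\in A$. The path moves within the span of $\{\xi_j:j\in A\}$, on which $\max_{j\in A}|z\cdot\xi_j|$ is a norm. The claim follows.

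Now let $V=|\bar v|+\sum_t\|c_t\|_1$, so that $|v_t|\le V$, and let $A_t=\{j:|u_t\cdot\xi_j|\le\gamma V\}$. Since $\sigma'(h)\le4e^{-2|h|}$, the terms with $j\notin A_t$ in \eqref{eq:channel} move $u$ by at most $CVe^{-2\gamma V}\le C(c,\gamma)$ in total. Subtract these terms from $u_t$. The claim applies to the resulting path on every finite time interval, with $K=O(\gamma V)+C(c,\gamma)$.
\end{proof}

\subsection{Exponential moments}

Suppose that $\Phi\equiv0$. All odd Taylor coefficients of $\tanh$ are nonzero. Differentiating $\Phi$ at the origin therefore gives $\E[v_\infty(k\cdot u_\infty)^m]=0$ for all $k\in\R^d$ and odd $m$. The same holds for even $m$, because \eqref{eq:channel} commutes with $w\mapsto-w$. The orbit has sub-Gaussian tails, so
\[
M(k):=\E\big[v_\infty e^{k\cdot u_\infty}\big]=0\qquad\text{for all }k .
\]
We will contradict this for large $k$.

Write $\xi=\xi_1$, $G=|\xi|^2$ and $h=u\cdot\xi$. Since no two patches are parallel, there is a ball $\mathcal O$ in $\xi^\perp$ on which $|\omega\cdot\xi_j|\ge6|\xi||\xi_j|$ for all $j\ne1$. Let $\chi_j$ be the sign of $\omega\cdot\xi_j$ on $\mathcal O$, and set $\chi_1=1$. Choose $\gamma_0$ so that
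\[
\gamma_0|\xi|\le\tfrac12,\qquad C_0\gamma_0|\omega+\xi|\le\tfrac12|\xi|\quad\text{on }\mathcal O .
\]
We take $k=R\hat k$ with $\hat k=\omega+\xi$, $\omega\in\mathcal O$ and $R\to\infty$. Put $\mathcal N=e^{R^2|\omega|^2/2}$, so that $e^{|k|^2/2}=\mathcal Ne^{R^2G/2}$.

Let $\mathcal G$ be the event $\{|\bar u-k|\le2R|\xi|,\ |\bar v|\le2R|\xi|\}$, and let $\varrho=|(\bar u-k,\bar v)|$. By Lemma~\ref{lem:path}, outside $\mathcal G$ we have
\[
k\cdot u_\infty-\tfrac12|\bar w|^2\le\tfrac12|k|^2+\tfrac12R|\xi|\varrho-\tfrac12\varrho^2+CR\le\tfrac12|k|^2-\tfrac14\varrho^2+CR .
\]
Since $\varrho\ge2R|\xi|$ there, the complement of $\mathcal G$ contributes $O(\mathcal N)$ to $M(k)$.

On $\mathcal G$, the same lemma gives $\chi_ju_t\cdot\xi_j\ge R|\xi||\xi_j|$ for all $t$ and all $j\ne1$. Up to errors whose sum over all steps is $O(e^{-R/C})$, the quantity $\omega\cdot u_t$ is then constant, and
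\begin{equation}\label{eq:reduced}
h_{t+1}=h_t-Gb_tv_t\sigma'(h_t),\qquad v_{t+1}=v_t-b_t\sigma(h_t)-g_t,\qquad g_t=\sum_{j\ne1}\chi_jc_{t,j}.
\end{equation}
Let $H=R^{1/3}$. Once $|h_t|\ge H/2$, all later steps move $h$ by $O(Re^{-H})$ in total, and we say that the channel is \emph{frozen}. Split $\mathcal G$ according to whether $\bar h<-H$, $|\bar h|\le H$ or $\bar h>H$. The first part contributes $O(\mathcal N)$. Call the other two contributions $M_0$ and $M_+$. We obtain
\begin{equation}\label{eq:split}
M_0+M_+=O(\mathcal N).
\end{equation}
The next two lemmas contradict \eqref{eq:split}. Indeed $0<G^2b^2<G$, so $M_0$ is much larger than $\mathcal N$, while $M_+$ is either much smaller or much larger than $M_0$.

\begin{lemma}\label{lem:frozen}
For a suitable $\omega\in\mathcal O$, either $M_+=O(\mathcal N)$ or $|M_+|=\mathcal N\exp(\frac12R^2G+O(R))$.
\end{lemma}

\begin{lemma}\label{lem:kick}
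For every $\omega\in\mathcal O$, we have $|M_0|=\mathcal N\exp(\frac12R^2G^2b^2+O(R))$.
\end{lemma}

\subsection{Channels that start in saturation}

\begin{proof}[Proof of Lemma~\ref{lem:frozen}]
Put $q_j=e^{-2\chi_j\bar u\cdot\xi_j}$, $\Delta_t=u_t-\bar u$ and $V=1+|\bar v|$. With $\tilde q_j=q_je^{-2\chi_j\xi_j\cdot\Delta_t}$,
\[
\sigma(u_t\cdot\xi_j)=\chi_j\frac{1-\tilde q_j}{1+\tilde q_j},\qquad
\sigma'(u_t\cdot\xi_j)=\frac{4\tilde q_j}{(1+\tilde q_j)^2}.
\]
So $(\Delta_t,v_t)$ depends on $\bar u$ only through the $q_j$. We treat these as independent complex variables. If all $|q_j|\le1/(CRV)$ with $C$ large, induction in \eqref{eq:channel} gives $|\Delta_t|\le1/R$ and $|v_t|=O(V)$. Thus $v_\infty e^{k\cdot\Delta_\infty}$ is holomorphic on this polydisc, and Cauchy's estimates give
\begin{equation}\label{eq:cauchy}
v_\infty e^{k\cdot\Delta_\infty}=\sum_{l\in\mathbb N^J}W_l(k,\bar v)\,q^l,\qquad |W_l|\le CV(CRV)^{|l|}.
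\end{equation}
Each $W_l$ is a polynomial in $k$, because $\Delta_\infty$ vanishes at $q=0$.

For real $\bar u$ we have $q^l=e^{-2\zeta_l\cdot\bar u}$, where $\zeta_l=\sum_jl_j\chi_j\xi_j$. Since $\chi_j\xi_j\cdot\hat k>0$ for all $j$, the level $\zeta_l\cdot\hat k$ is comparable to $|l|$. Define the polynomials
\[
\Pi_\zeta(k)=\sum_{l:\,\zeta_l=\zeta}\E_{\bar v}W_l(k,\bar v).
\]
Choose $\omega$ outside a null set, so that distinct $\zeta$ have distinct levels and no nonzero $\Pi_\zeta$ vanishes identically on the ray through $\hat k$. On the region defining $M_+$ we have $\|q\|_\infty\le e^{-2H}$ and $V=O(R)$, so \eqref{eq:cauchy} applies there.

\emph{Suppose that some $\Pi_\zeta$ is nonzero}, and let $\zeta$ have the lowest level among these. Truncate \eqref{eq:cauchy} at a large fixed level $L$. The remainder is at most a power of $R$ times $\|q\|_\infty^{L/C}$. For large $R$ it therefore contributes at most $\exp(\frac12|k|^2-LR/C)$ to $M_+$, with $C$ independent of $L$. In each of the finitely many retained terms, extending the integral to all $\bar w$ costs at most $\exp(\frac12|k|^2-R^2/C)$. Since $\E[e^{k\cdot\bar u}q^l]=e^{|k-2\zeta_l|^2/2}$, taking $L$ large gives
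\[
M_+=(1+o(1))\,\Pi_\zeta(k)\,e^{|k-2\zeta|^2/2}.
\]
This is the second alternative.

\emph{Suppose that all $\Pi_\zeta$ vanish.} Truncate at level $R^2$. The remainder is at most $e^{-R^2H/C}$. For fixed $\bar u$, the retained sum has mean zero over $\bar v\in\R$. Its integral over $|\bar v|\le2R|\xi|$ is therefore minus its integral over the complement. By \eqref{eq:cauchy}, the latter has absolute value at most
\[
R^C\,\E\Big[1_{\{|\bar v|>2R|\xi|\}}\,V\,(1+CRVe^{-2H})^{CR^2}\Big]\le e^{-2R^2G+O(R)}.
\]
Multiplying these bounds by $\E e^{k\cdot\bar u}=\mathcal Ne^{R^2G/2}$ gives $M_+=O(\mathcal N)$.
\end{proof}

\subsection{Channels thrown by the largest step}

\begin{proof}[Proof of Lemma~\ref{lem:kick}]
Let $\bar u^\perp$ be the component of $\bar u$ orthogonal to $\xi$. We estimate the integral of $v_\infty e^{Rh_\infty}$ over $(\bar h,\bar v)$, uniformly in $\bar u^\perp$. The remaining integral of $e^{R\omega\cdot\bar u^\perp}$ is at most $\mathcal N$, and its part over $|\bar u^\perp-R\omega|\le1$ is at least $\mathcal N/C$.

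For a peak time $t$, define
\[
D_t=-\sum_{s<t}|b_s|+\sgn(b_t)\sum_{s<t}g_s .
\]
There are finitely many peak times. Let $t_1$ be the first. For any other peak time the first sum is larger by at least $b$, so \eqref{eq:tie} gives $D_t<D_{t_1}$.

\emph{Upper bounds.} Channels with $h_\infty\le2H$ contribute $e^{o(R^2)}$. For any other channel, let $t$ be the last time with $h_t\le H$. The channel is frozen afterwards, so $b_tv_t<0$ and
\begin{equation}\label{eq:last}
h_\infty=h_t+G|b_t||v_t|\sigma'(h_t)+o(1).
\end{equation}
Recall that $v_t=\bar v+O(1)$. It follows that $Rh_\infty-\bar v^2/2\le\frac12R^2G^2b^2-R^2/C$, unless
\begin{equation}\label{eq:good}
t\text{ is a peak time},\qquad|h_t|\le1,\qquad|\bar v|\ge RGb/2 .
\end{equation}
We claim that under \eqref{eq:good}, uniformly as $R\to\infty$,
\begin{equation}\label{eq:hop}
|v_t|=|\bar v|+D_t+o(1).
\end{equation}

Take any sequence of such channels with $R\to\infty$ and the same $t$, and put $Y_s=R\sigma'(h_s)$. Since $\sigma'(h+\delta)\le e^{2|\delta|}\sigma'(h)$, equation \eqref{eq:reduced} gives $Y_{s+1}\le Y_s\exp(CY_s+1)$. As $Y_t\to\infty$, we get $Y_s\to\infty$ for each fixed $s\le t$.

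Now fix $s<t$ with $b_s\bar v<0$. Step $s$ increases $h$ by at least $Y_s/C$. If $h_s$ were bounded below along a subsequence, the exponential decay of $\sigma'$ would give $Y_{s+1}\le CY_se^{-Y_s/C}$. This is bounded, a contradiction. Hence $h_s\to-\infty$. In the same way, $h_s\to+\infty$ if $b_s\bar v>0$. In both cases $b_s\sigma(h_s)\to|b_s|\sgn(\bar v)$. Sum over $s<t$ by dominated convergence and use $\sgn\bar v=-\sgn b_t$. This proves \eqref{eq:hop}.

We have $\max_{|h|\le1}(h+Y\sigma'(h))=Y+o(1)$ as $Y\to\infty$. So \eqref{eq:last} and \eqref{eq:hop} give $h_\infty\le Gb(|\bar v|+D_t)+o(1)$. The channels satisfying \eqref{eq:good} at a given peak time $t$ therefore contribute at most
\begin{equation}\label{eq:rate}
\exp\big(\tfrac12R^2G^2b^2+RGb\,D_t+o(R)\big)
\end{equation}
in absolute value, and all of them have $\sgn v_\infty=-\sgn b_t$.

\emph{Lower bound.} Take $\bar v$ of sign $-\sgn b_{t_1}$, with $RGb\le|\bar v|\le RGb+1$. Channels with $\bar h=\pm H/2$ are frozen. By continuity, some $\bar h$ between these values gives $h_{t_1}=0$. The map from $\bar w$ to $w_{t_1}$ has Lipschitz constant at most $\prod_s(1+CR|c_s|)=e^{o(R)}$ in this region. Hence $|h_{t_1}|\le1/R$ on an interval of values of $\bar h$ of length $e^{-o(R)}$. The Gaussian density of $\bar h$ on that interval is $e^{-o(R)}$, because $H^2=o(R)$.

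These channels satisfy \eqref{eq:good} with $t=t_1$, and they have $h_\infty=Gb(|\bar v|+D_{t_1})+o(1)$. So \eqref{eq:rate} is attained for $t=t_1$. Since $D_{t_1}>D_t$ for the other peak times, this contribution dominates all the others.
\end{proof}

This completes the proof of Proposition~\ref{prop:tanh}.

\section{Networks with ReLU6 activation}\label{app:relu}

We prove Proposition~\ref{prop:relu}. Suppose that $\Phi\equiv0$, and let $m$ be the signed measure $m(U)=\E[v_\infty1_{\{u_\infty\in U\}}]$.

For a fixed vector $k$, put $T(y)=\E[v_\infty(k\cdot u_\infty-y)_+]$. For $y>0$ we have $T(0)-T(y)=\frac y6\Phi(6k/y)=0$, so $T$ is constant. Its second distributional derivative is the image of $m$ under $u\mapsto k\cdot u$, which therefore vanishes on $(0,\infty)$. Using $-k$ as well, this image is concentrated at zero. So the Fourier transform of $m$ is constant, and
\begin{equation}\label{eq:mzero}
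m=0\quad\text{on }\R^d\setminus\{0\}.
\end{equation}

\subsection{Isolating one patch}

Consider the polynomials
\[
\sum_{i=0}^{i_0}(\xi_j\cdot\Xi_{B_i})\,\mu^i,\qquad i_0<J,\quad\xi_j\cdot\Xi_{B_0}\ne0,
\]
where the $B_i$ are sets of patches. There are finitely many of them, and none is zero. The exceptional values of $\mu$ are their roots. For $J=1$ the polynomials are constants and there are no roots. Assume that $\mu$ is not exceptional.

\begin{lemma}\label{lem:bounded}
The diameter of $\{u_t\}$ is bounded by a deterministic constant. So is $|\bar v|$ on the event $A_0\ne\emptyset$.
\end{lemma}

\begin{proof}
Fix a large $K$, and let $t$ be the first time with $|z_0\mu^t\bar v|\ge K$. Then $t\to-\infty$ as $|\bar v|\to\infty$. Suppose that $A_t,\dots,A_{t+J}$ are all nonempty. Since $\Xi_{A_s}$ is a nonzero vector in the span of the active patches, there is $j_s\in A_s$ with $\xi_{j_s}\cdot\Xi_{A_s}\ne0$. Two of these indices coincide, say $j_s=j_{s'}=j$ with $s<s'$. Then, as $|\bar v|\to\infty$,
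\[
6\ge|(u_{s'}-u_s)\cdot\xi_j|=|z_0\mu^s\bar v|\,\Big|\sum_{i=s}^{s'-1}\mu^{i-s}\,\xi_j\cdot\Xi_{A_i}+o(1)\Big|\ge K/C .
\]
This is impossible for large $K$. So if $|\bar v|$ is large, then $A_{t+J}=\emptyset$ with $t+J<0$, and $u$ moves by $O(K)$ in total. For bounded $\bar v$, use \eqref{eq:apriori}.
\end{proof}

Write $\xi=\xi_1$, $G=|\xi|^2$ and $h=u\cdot\xi$, and call $z=-h_\infty$ the \emph{depth} of a channel. Choose a unit ball $\mathcal B$ in $\xi^\perp$ far from the hyperplanes $\xi_j^\perp$, $j\ne1$. By Lemma~\ref{lem:bounded}, a channel that starts or ends with $u^\perp\in\mathcal B$ and with $h$ in a fixed bounded range is never active on another patch. Its component $u^\perp$ is constant. While it is active on patch $1$ it follows the affine rule
\begin{equation}\label{eq:affine}
h_{t+1}=h_t-Gb_tv_t,\qquad v_{t+1}=v_t-b_th_t-g_t .
\end{equation}
Here $g_t=\sum_{j\ne1}c_{t,j}\sigma(u\cdot\xi_j)$ is the same for all these channels. Once $h<0$, only the term $-g_t$ acts. Since $\Xi_{\{1\}}\ne0$, as $t\to-\infty$ we have $b_t=z_1\mu^t(1+O(|\mu|^t))$ with $z_1\ne0$, and $g_t=O(|b_t|)$.

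Fix an interval $\mathcal I=[z_-,z_+]$ with $0<z_-<z_+<6(|\mu|-1)$. Let $\tilde m$ be the law of the depth on $\mathcal I$, weighted by $v_\infty$ and conditioned on $\bar u^\perp\in\mathcal B$. By \eqref{eq:mzero}, $\tilde m=0$. On the other hand,
\begin{equation}\label{eq:deposits}
\tilde m=\nu\,\varphi_G(z)\,dz+\sum_{t\in\mathbb Z}\tilde m_t,\qquad\nu=-\sum_tg_t .
\end{equation}
Here $\varphi_G$ is the centered Gaussian density of variance $G$, and we write $\varphi=\varphi_1$. The first term comes from channels that are never active. The measure $\tilde m_t$ comes from channels that are active up to time $t$ and have $h_{t+1}=-z$. Their weight is $v_\infty=v_{t+1}+\nu_t$, where $\nu_t=-\sum_{s>t}g_s$.

\subsection{Late and intermediate steps}

By Lemma~\ref{lem:bounded}, the channels still active at positive times have bounded $v_t$. Since $b_t\to0$, late steps cannot reach depth $z_-$. So $\tilde m_t=0$ for all large $t$.

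\begin{lemma}\label{lem:entire}
For each $t$, every subinterval of $\mathcal I$ contains a smaller interval on which $\tilde m_t$ has a density that extends to an entire function.
\end{lemma}

\begin{proof}
Run \eqref{eq:affine} at all times, so that each $h_s$ is an affine function of $(\bar h,\bar v)$. The linear part of step $s$ multiplies $h/\sqrt G\pm v$ by $1\mp\sqrt Gb_s$. So $h_s$ is nonconstant unless both factors have vanished at earlier steps, and in that case $h$ is constant at all later times too. If $h_{t+1}$ is constant, then $\tilde m_t$ is a single atom and we are done.

Otherwise no $h_s$ with $s\le t$ is constant, and the kinks are almost surely avoided. The channels active up to time $t$ form, up to a null set, the convex set
\[
\mathcal C=\{(\bar h,\bar v):0\le h_s\le6\text{ for }-\infty\le s\le t\}.
\]
It is bounded, because two consecutive early constraints are not parallel. The family of constraints is compact, so the boundary of $\mathcal C$ is covered by the countably many lines $h_s\in\{0,6\}$.

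Use $z=-h_{t+1}$ and a complementary linear coordinate. The density of $\tilde m_t$ is then the integral of an affine function times a Gaussian over the section of $\mathcal C$ at $z$. On a subinterval, either the sections are empty or their endpoints are continuous in $z$. In the second case, Baire's theorem gives a smaller interval on which each endpoint follows a single line. There the integral has affine limits and is entire in $z$.
\end{proof}

\subsection{Early steps}

Let $t$ be very negative. Use the coordinates $(z,v)=(-h_{t+1},v_{t+1})$, and put $y=Gb_tv$. Solving \eqref{eq:affine} backwards gives, uniformly in $s\le t$,
\[
h_s=-z+\theta_{t-s}\,y+O\big(|b_t||y|+b_t^2(1+|z|)\big),\qquad\theta_i=\sum_{l=0}^i\mu^{-l}.
\]
We have $\theta_0=1$ and $\theta_1=1-1/|\mu|>0$. All the other $\theta_i$ lie in a compact subset of $(\theta_1,\theta_0)$. So for $z\in\mathcal I$, the constraints $0\le h_s\le6$ reduce to $h_{t-1}\ge0$ and $h_t\le6$. They leave a nonempty interval, because $z/\theta_1<6+z$.

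Put $\pi_t=\sgn b_t$. There is therefore $T_0$ such that, for $t<-T_0$, the density of $\tilde m_t$ on $\mathcal I$ is
\[
Z_t(z)=\int_{\ell_t(z)}^{\ell_t^+(z)}(\pi_tr+\nu_t)\,\phi_t(z,\pi_tr)\,dr .
\]
Here $\phi_t$ is the Gaussian density of $(z,v)$ under \eqref{eq:affine}. Its mean and covariance differ from those of $\varphi_G(z)\varphi(v)$ by $O(|b_t|)$. The limits are affine in $z$, and satisfy
\[
\ell_t(z)=K_tz+O(|b_t|),\qquad K_t=\frac{1+O(|b_t|)}{\theta_1G|b_t|},\qquad
\ell_t^+(z)=\frac{6+z+O(|b_t|)}{G|b_t|}.
\]

We use this formula to define $Z_t$ outside $\mathcal I$ as an entire function. For complex $z$ near a point of $(0,z_+]$ and very negative $t$, the segment of integration lies in $\{|\arg r|<\pi/8,\ |r|\ge1/(C|b_t|)\}$. The series $Z=\sum_{t<-T_0}Z_t$ converges uniformly there, so $Z$ is real analytic on $(0,z_+]$.

Apply Lemma~\ref{lem:entire} in turn to the finitely many remaining terms of \eqref{eq:deposits}. Since $\tilde m=0$, the function $Z$ agrees with an entire function on some interval, and hence on all of $(0,z_+]$. In particular, $Z(z)$ has a finite limit as $z\downarrow0$. We now show that it does not.

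Uniformly for $0\le z\le z_+$,
\[
Z_t(z)=\varphi_G(z)\Big(\pi_t\,\varphi(K_tz)+\nu\int_{K_tz}^\infty\varphi\Big)+O(|b_t|).
\]
The errors are continuous and uniformly summable, so they do not affect the existence of the limit. The sum $\sum_t\pi_t\varphi(K_tz)$ is bounded, because its signs alternate and $K_t$ is monotone. If $\nu\ne0$, the sum of the second terms diverges as $z\downarrow0$. So $\nu=0$, and the alternating sum has a limit.

Compare its values at $z=r/K_s$ and $z=r'/K_s$, and let $s\to-\infty$. By dominated convergence,
\[
\sum_{i\in\mathbb Z}(-1)^i\big(\varphi(|\mu|^ir)-\varphi(|\mu|^ir')\big)=0\qquad\text{for all }r,r'>0 .
\]
Differentiating in $r$ gives $\sum_i(-1)^i\mu^{2i}\exp(-\mu^{2i}r^2/2)=0$ for all $r>0$. This contradicts the uniqueness of the Laplace transform, and proves Proposition~\ref{prop:relu}. \qed

\section{Convergence on one example}

We prove Proposition~\ref{prop:one}. Its last sentence is the case $J=1$ of Proposition~\ref{prop:relu}. After rescaling, we may take $|x_1|=1$ and replace the cap $6$ by a large number $Q$. Put $a_t=\eta\rho_t$. The constant in \eqref{eq:kernel} is uniform in $Q$. So $|a_t|$ grows by a factor of at least $1+\eps/2$ per step until it first exceeds a small $\delta=\delta(\eps)$, at a time $\tau$.

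We argue by induction on time, assuming that $\sum_{s\le t}|a_s|\le S$ for a constant $S$ fixed below. The norm of $(h,v)$ then grows by a factor of at most $e^S$. Call a channel \emph{regular} if $|(\bar h,\bar v)|<Qe^{-S}$, so that it never meets the cap. For large $n$, the other channels contribute at most $\vartheta$ to $f/\sqrt n$ and to $\tilde\Theta_t$, where $\vartheta\to0$ as $Q\to\infty$ with $S$ fixed.

Let $\Lambda_t$ be $\eta$ times the contribution of the active regular channels to $\av{h_t^2+v_t^2}$. Then $\Lambda_0=2+\eps+O(\vartheta)$. These channels obey $(h,v)\mapsto(h-a_tv,\ v-a_th)$. If $|a_t|<1$, a channel switched off by this step has $|h_{t+1}|\le|a_tv_{t+1}|$ and $a_th_{t+1}v_{t+1}\le0$. Expanding the squares gives $a_{t+1}=-M_ta_t$, with
\[
\Lambda_{t+1}=\Lambda_t-(4-\Lambda_t)a_t^2-D_t+O(\vartheta|a_t|),\qquad
M_t=\Lambda_t-1-a_t^2-D_t'+O(\vartheta).
\]
Here $D_t$ is the loss due to the channels switched off, and $0\le D_t'\le D_t$. Hence $\Lambda_t\le5/2+O(\vartheta S)$, $\sum_ta_t^2\le2$, and
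\begin{equation}\label{eq:mult}
\Lambda_{t+1}-1-O(\vartheta)\le M_t\le\Lambda_t-1-a_t^2+O(\vartheta).
\end{equation}

Suppose that $|a_s|\le3/4$ for $s\le t$. Regular channels with $\bar h>|\bar v|$ then stay active, and each step multiplies their value of $h^2-v^2$ by $1-a_s^2$. So $\Lambda_{t+1}\ge\Lambda_*$ for an absolute constant $\Lambda_*>0$. Since $\max_{a\ge0}a(3/2-a^2)<3/4$, \eqref{eq:mult} gives $|a_{t+1}|\le3/4$ as well.

Let $\gamma=\delta^2/32$, and take $\vartheta S$ small compared with $\gamma$ and $\Lambda_*$. After time $\tau$, as long as $\Lambda_{t+1}\ge2-\gamma$, we have $M_t\ge1-2\gamma$. For up to $1/(4\gamma)$ such steps we then have $|a_t|\ge\delta/2$, and $\Lambda_t$ falls by at least $\delta^2/4$ per step. So $\Lambda_t<2-\gamma$ within $8/\delta^2$ steps. From then on, \eqref{eq:mult} gives $|M_t|\le1-\frac12\min(\gamma,\Lambda_*)$.

This bounds $\sum_t|a_t|$ by a constant depending only on $\eps$. Choose $S$ larger than that constant, and then choose $Q$ large. The induction closes, and the run is a $B$-catapult with center $\tau$. \qed

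\end{document}
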